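# VARYING DEGREE POLYNOMIAL REGRESSION UNDER DOUBLING DESIGNS: WHEN IS THE COEFFICIENT NORM A SOBOLEV NORM?

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Polynomial regression, design distribution, Sobolev norm, doubling measure, Muckenhoupt weight, Jackson inequality, rates of convergence.

## SUMMARY

Rates for varying degree polynomial regression are often proved in a norm on the orthogonal polynomial coefficients. Under a beta design this norm is equivalent to a weighted Sobolev norm. We find all doubling designs on $[0,1]$ for which the equivalence holds at a given integer order $\ell$. The design must have a density satisfying Muckenhoupt's $A_2$ condition away from finitely many points, and its local dimension at each interior point must stay away from $2,4,\ldots,2\ell$. For doubling designs the same condition is necessary and sufficient for Jackson's inequality. When the errors have finite variance and the degree grows slowly, it is also necessary and sufficient for least squares to be consistent on the whole Sobolev space in the norm of that space. The half of the equivalence that turns convergence of coefficients into convergence of derivatives holds at all orders exactly when the doubling design is of class $A_\infty$.

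**1. Introduction.** Consider the model
$$y_t=g^0(x_t)+e_t,\qquad 1\le t\le n,$$
in which the $x_t$ are drawn independently from a distribution $\mu$ on $[0,1]$. Let $\varphi_j$ be the orthonormal polynomial of degree $j-1$ for $\mu$, and let $\hat g_n$ be the least squares fit on $\varphi_1,\ldots,\varphi_{p_n}$. For $g=\sum\theta_j\varphi_j$ put
$$N_\ell(g)^2=\sum_{j\ge1}j^{2\ell}\theta_j^2,\qquad S_\ell(g)^2=\int\{g^2+v^\ell(D^\ell g)^2\}\,d\mu,\qquad v(x)=x(1-x).$$

Wolfinger and Gallant (1989) state their rates in the norm $N_\ell$, which they write $\|\cdot\|_{2\ell}$. These rates say something about derivatives because, when $\mu$ is a beta distribution, Cox (1988) proved that
$$N_\ell(g)\approx S_\ell(g).\tag{1.1}$$
In their Remark 1.1 they attribute (1.1) to the choice of design and repeat Cox's call for a general theory. We ask which designs have property (1.1).

The proof for beta designs uses the orthogonality of the derivatives of the Jacobi polynomials. By Hahn (1935), no other design on $[0,1]$ has orthogonal derivatives. Multiplying the density by a function bounded above and away from zero preserves (1.1), since both norms change only by bounded factors. The question therefore concerns designs that are very thin or very thick in places.

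We answer it for all doubling distributions, without assuming a density. One half of (1.1), the bound of $S_\ell$ by $N_\ell$, holds at every order if and only if $\mu$ is of class $A_\infty$ (Theorem 3.3). The full equivalence holds if and only if $\mu$ satisfies the explicit Assumptions D2 and D3($\ell$) below. If they fail, no other nondecreasing weights on the coefficients and no other nonzero finite measure on the derivative can restore it (Theorem 3.4). With finite error variance and the growth restrictions of Section 2, the same assumptions decide whether least squares attains Cox's rate and whether it is consistent in the Sobolev norm (Theorems 3.6 and 3.7).

The closest earlier work is in approximation theory. Mastroianni and Totik (2000) proved Bernstein and Marcinkiewicz inequalities for all doubling weights. Their Jackson inequalities (1998) either assume a Muckenhoupt condition or replace the weight by an average that changes with the degree; see Section 9 of Ditzian (2007). Mastroianni and Totik (2001), De Bonis, Mastroianni and Russo (2003), and Kopotun (2015) treat weights assumed to have finitely many zeros and singularities, using moduli of smoothness that handle those points separately. Here the norm is fixed, and the finiteness of the exceptional set is a conclusion. We know of no earlier necessary and sufficient condition on a doubling measure for (1.1), or for Jackson's inequality in the norm $S_\ell$.

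Throughout, $\ell$ and $m$ are positive integers unless stated otherwise, "smooth" means $C^\infty[0,1]$, and $\|\cdot\|$ is the $L^2(\mu)$ norm. We write $\Pi_pg=\sum_{j\le p}\theta_j\varphi_j$ and $E_p(g)=\|g-\Pi_pg\|$. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on the function, degree or interval concerned, and $\approx$ denotes two such inequalities. Finally, $\mathcal G_m$ is the set of smooth $g$ with $S_m(g)\le1$.

EXAMPLE (A design with an interior zero or pole). Let $\mu$ have density proportional to $|x-1/2|^\gamma$, where $\gamma>-1$. Then (1.1) holds if and only if
$$\gamma\notin\{1,3,\ldots,2\ell-1\}.$$
Thus it fails at every order for the V-shaped density, and holds at every order for $\gamma=0.99$, $1.01$ or $2$.

Suppose also that $\gamma<2m$ and that the errors have finite positive variance. The best rate in probability for the conditional mean of $\|\hat g_n-g^0\|^2$, uniformly on $\mathcal G_m$ and over deterministic degree sequences, is $n^{-2m/(2m+1)}$ unless $\gamma$ is an odd integer. In that case it is
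$$n^{-2m/(2m+1)}(\log n)^{1/(2m+1)}.$$

REMARK 1.1. Exceptional exponents for power weights come from the critical case of Hardy's inequality, and we do not claim that phenomenon as new. Nor do we claim that doubling is necessary for (1.1). Densities that vanish to infinite order, and unbounded designs, are not treated.

Section 2 gives the assumptions and Section 3 the results. Section 4 verifies the example. The theorems are proved in Section 5, and two approximation lemmas in the Appendix.

**2. The assumptions.** Assumptions D1–D4 concern the design, E1 the errors, and P1–P2 the degree. Intervals are closed subintervals of $[0,1]$. We write $|I|$ for the length of $I$ and $aI$ for its concentric dilation by $a$. The measure $\mu$ vanishes outside $[0,1]$.

ASSUMPTION D1. The design is doubling: $\mu(2I)\lesssim\mu(I)$ for all $I$.

It is standard that $\mu$ then has no atoms and that, for some $\kappa,\eta>0$,
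$$(|I|/|J|)^\kappa\lesssim\mu(I)/\mu(J)\lesssim(|I|/|J|)^\eta,\qquad I\subset J.\tag{2.1}$$
By Markov's inequality, the modulus of a polynomial $P$ of degree at most $\ell$ exceeds half its maximum on a subinterval of proportional length. Hence
$$\mu(I)\sup_IP^2\lesssim\int_IP^2\,d\mu.\tag{2.2}$$

ASSUMPTION D2. The design has a density $\beta$, and there are a finite set $Z\subset(0,1)$ and a constant $M$ such that
$$\mu(I)\int_I\beta^{-1}dx\le M|I|^2\tag{2.3}$$
whenever $5I\subset(0,1)\setminus Z$.

ASSUMPTION D3($\ell$). For each $z\in(0,1)$ and each $r=1,\ldots,\ell$, the sequence
$$b_j=4^{jr}\mu[z-2^{-j},z+2^{-j}]$$
either grows or decays geometrically. That is, for some $C$ and $\lambda>1$ depending on $z$ and $r$, either $b_j\le C\lambda^{-i}b_{j+i}$ for all $i,j\ge0$, or $b_{j+i}\le C\lambda^{-i}b_j$ for all $i,j\ge0$.

ASSUMPTION D4. For some $\delta>0$, every Borel subset $F$ of an interval $I$ with $|F|\ge(1-\delta)|I|$ satisfies $\mu(F)\ge\delta\mu(I)$.

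REMARK 2.1. Let $\mathcal T_i(J)$ be the $2^i$ intervals obtained by bisecting $J$ repeatedly, and let $\mathcal T(J)=\bigcup_{i\ge0}\mathcal T_i(J)$. Let $\Delta_Hf$ be the Lebesgue average of $f$ over the right half of $H$ minus that over the left half.

If (2.3) holds on all subintervals of $J_0$, then $\beta$ is an $A_2$ weight there. We use two classical consequences, whose constants, including $\epsilon>0$, depend only on $M$:
$$\mu(J)/\mu(H)\lesssim(|J|/|H|)^{2-2\epsilon},\qquad H\subset J\subset J_0\tag{2.4}$$
(Coifman and Fefferman, 1974), and
$$\sum_{H\in\mathcal T(J_0)}\mu(H)(\Delta_Hf)^2\lesssim\int_{J_0}f^2d\mu\tag{2.5}$$
(Buckley, 1993; Hukovic, Treil and Volberg, 2000).

By (2.4), under D2 the condition D3($\ell$) needs checking only at points of $Z$. Under D1, subdivision extends (2.3), with a new constant, to all $I$ at distance at least $c|I|$ from $Z\cup\{0,1\}$, for any fixed $c>0$.

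REMARK 2.2. Assumption D4 is the $A_\infty$ condition. Under D1 it implies that $\mu$ has a density satisfying a reverse Hölder inequality (Coifman and Fefferman, 1974). By (2.1), it suffices to verify D4 on one subinterval of proportional length in each interval. Consequently D1 and D2 imply D4, since (2.3) and the Cauchy–Schwarz inequality give $|F|^2\le M|I|^2\mu(F)/\mu(I)$.

ASSUMPTION E1. The errors are iid with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the design points.

The integers $1\le p_n\le n$ are always deterministic. Put $B(p)=\sup_x\sum_{j\le p}\varphi_j(x)^2$, so that $B(p)\ge p$.

ASSUMPTION P1. $B(p_n)\log(2p_n)/n\to0$.

ASSUMPTION P2. $p_n\to\infty$, $\ p_n\le p_{n+1}\le2p_n$, and $p_n^{2\ell}B(p_n)/n\to0$.

**3. Statement of the main results.** Write $x=\sin^2(\omega/2)$ and divide $0\le\omega\le\pi$ into $2^k$ equal arcs. Their images are the *cells* of level $k$, and form a family $\mathcal D_k$. They satisfy
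$$|I|\approx2^{-k}v(x)^{1/2}+4^{-k},\qquad x\in I\in\mathcal D_k.\tag{3.1}$$
Let $I^*$ be the union of a cell $I$ and its neighbors. Define
$$\alpha(g,J)=\min_{\deg P\le\ell}\int_J(g-P)^2d\mu,\qquad\Omega_k(g)^2=\sum_{I\in\mathcal D_k}\alpha(g,I^*).$$
Then $\Omega_k$ is a seminorm and $\Omega_k(g)\le\sqrt3\,\|g\|$. The first two lemmas adapt standard tools of weighted approximation to doubling measures.

LEMMA 3.1. *Assume D1, and fix integers $r\ge0$ and $L\ge1$. For polynomials $q$ of degree at most $L2^k$,*
$$\sum_{I\in\mathcal D_k}\mu(I)|I|^{2r}\sup_I(D^rq)^2\lesssim\|q\|^2.$$

PROOF. This is proved in the Appendix. ∎

In particular,
$$S_\ell(q)\lesssim p^\ell\|q\|\quad(\deg q<p),\qquad B(2^k)\lesssim\max_{I\in\mathcal D_k}\mu(I)^{-1}.\tag{3.2}$$

LEMMA 3.2. *Under D1 there is an integer $K$ such that, for $g\in L^2(\mu)$,*
$$E_{K2^k}(g)\lesssim\Omega_k(g),\tag{3.3}$$
$$2^{k\ell}\Omega_k(g)\lesssim\sum_{j=0}^k2^{j-k}\,2^{j\ell}E_{2^j}(g),\tag{3.4}$$
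$$N_\ell(g)^2\approx\|g\|^2+\sum_{k\ge0}4^{k\ell}\Omega_k(g)^2.\tag{3.5}$$

PROOF. This is also proved in the Appendix. ∎

THEOREM 3.3. *Under D1 the following are equivalent, the inequalities being required for all smooth $g$.*

*(a) $S_\ell(g)\lesssim N_\ell(g)$ for every $\ell$.*

*(b) $S_1(g)\lesssim N_1(g)$.*

*(c) Assumption D4 holds.*

THEOREM 3.4. *Assume D1 and fix $\ell$. The following are equivalent, the inequalities being required for all smooth $g$ and all $p$.*

*(a) $N_\ell(g)\approx S_\ell(g)$.*

*(b) For some positive nondecreasing sequence $w_j$ and some nonzero finite measure $\nu$ on $(0,1)$,*
$$\sum_jw_j\theta_j^2\approx\|g\|^2+\int(D^\ell g)^2d\nu.$$

*(c) $S_\ell(\Pi_pg)\lesssim S_\ell(g)$.*

*(d) $E_p(g)\lesssim p^{-\ell}S_\ell(g)$.*

*(e) Assumptions D2 and D3($\ell$) hold.*

For the statistical consequences, let $\mathcal E_x$ denote expectation conditional on the design points.

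LEMMA 3.5. *Assume D1 and E1, let $g^0\in L^2(\mu)$, and put $p=p_n$. With probability at least $1/2$,*
$$\mathcal E_x\|\hat g_n-g^0\|^2\ge E_p(g^0)^2+\sigma^2p/(2n).$$
*If P1 also holds then, uniformly in $g^0$,*
$$\mathcal E_x\|\hat g_n-\Pi_pg^0\|^2=O_p\big([p+B(p)E_p(g^0)^2]/n\big).$$

PROOF. Let $\Phi$ be the $n\times p$ regression matrix. It has full rank a.s., and the variance term is $\sigma^2\operatorname{tr}(\Phi'\Phi)^{-1}\ge\sigma^2p^2/\operatorname{tr}\Phi'\Phi$. The last trace has mean $np$, so Markov's inequality gives the first claim.

By the matrix Chernoff bound (Tropp, 2012), used as in Cohen, Davenport and Leviatan (2013), $\lambda_{\min}(\Phi'\Phi/n)\ge1/2$ except with probability at most $p\exp\{-n/(8B(p))\}\to0$. On that event
$$\mathcal E_x\|\hat g_n-\Pi_pg^0\|^2\le2\sigma^2p/n+4|\Phi'u/n|^2,$$
where $u_t=(g^0-\Pi_pg^0)(x_t)$. The vector $\Phi'u$ is a sum of independent centered terms, so $|\Phi'u/n|^2$ has mean at most $B(p)E_p(g^0)^2/n$. ∎

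THEOREM 3.6. *Assume D1 and E1.*

*(i) If D2, D3($m$) and P1 hold and $p_n\approx n^{1/(2m+1)}$, then for $\ell=0,\ldots,m$, uniformly in $g^0\in\mathcal G_m$,*
$$\mathcal E_xS_\ell(\hat g_n-g^0)^2=O_p\big(n^{-2(m-\ell)/(2m+1)}\big).$$

*(ii) If D2 or D3($m$) fails, no sequence $p_n$ gives this conclusion for $\ell=0$.*

Let $\mathcal W_\ell$ be the completion of the smooth functions under $S_\ell$. Concretely, it is the closure of the pairs $(g,D^\ell g)$ in $L^2(\mu)\times L^2(v^\ell\mu)$, and the first coordinate serves as the regression function. Its members may be singular where the design is thin.

THEOREM 3.7. *Assume D1, E1 and P2. Then $S_\ell(\hat g_n-g^0)\to0$ in probability for every $g^0\in\mathcal W_\ell$ if and only if D2 and D3($\ell$) hold.*

**4. Application to the example.** The density $|x-1/2|^\gamma$ satisfies D1, and satisfies D2 with $Z=\{1/2\}$. At $z=1/2$ we have $b_j\approx2^{j(2r-\gamma-1)}$. Thus D3($\ell$) fails exactly when $\gamma=2r-1$ for some $r\le\ell$, and Theorem 3.4 gives the first claim.

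Let $\gamma<2m$ and put $\Gamma(p)=\sup_{g\in\mathcal G_m}E_p(g)$. By (3.2), $B(p)\lesssim p^{\max(2,\gamma+1)}$. Hence P1 holds whenever $p_n\lesssim(n\log n)^{1/(2m+1)}$. By Lemma 3.5, the stated rates follow from minimizing $\Gamma(p)^2+p/n$ once we show that
$$\Gamma(p)\approx\begin{cases}p^{-m}(\log2p)^{1/2},&\gamma\text{ an odd integer},\\ p^{-m},&\text{otherwise}.\end{cases}\tag{4.1}$$
We use the estimates in the proof of Theorem 3.4, with $\ell=m$.

Suppose first that $\gamma=2r-1$, so that $b_j\approx1$ for this $r$. In Step 5 of that proof take $c_r=0$. The second bound in (5.8) gives $\xi_{rj}\lesssim j^{1/2}S_m(g)$, and all other terms are unchanged. Therefore $4^{km}\Omega_k(g)^2\lesssim(k+1)S_m(g)^2$, and (3.3) gives the upper bound in (4.1).

For the lower bound use (5.6), with $u_i$ rising linearly from $0$ at $j_0$ to $1$ at $j$ and falling linearly to $0$ at $2j$. Then $S_m(g)^2\lesssim1/j$, while $\alpha(g,Q_j)\gtrsim4^{-jm}$. By (3.4), for large $k$,
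$$k^{1/2}\lesssim\sum_{j\le k}2^{j-k}2^{jm}\Gamma(2^j).$$
The upper bound shows that the terms with $j<k-L$ contribute $O(2^{-L}k^{1/2})$. Fixing $L$ large and using the monotonicity of $\Gamma$ gives $\Gamma(2^{k-L})\gtrsim2^{-km}k^{1/2}$.

For other $\gamma$, the upper bound is Theorem 3.4(d). The lower bound follows by the same argument from (5.6) with a single nonzero $u_j$.

**5. Proof of main theorems.** Theorem 3.3 rests on a Carleson measure estimate. In Theorem 3.4 a dimension count produces the finite set $Z$, and Hardy inequalities then handle the points of $Z$ and the endpoints. We begin with some notation.

Call $I$ *interior* if $5I\subset(0,1)$. Let $v_I$ be the value of $v$ at its midpoint, and put $\tau(I)=|I|/v_I^{1/2}\lesssim1$. Then $v\approx v_I$ on $3I$. Moreover $3I\subset H^*$ for a cell $H$ whose level $k$ satisfies $2^{-k}\approx\tau(I)$.

Put $\tilde\mu=v^\ell\mu$. Since $\tilde\mu(I)\approx(\max_Iv)^\ell\mu(I)$, this measure is doubling, and
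$$\tilde\mu(I)\approx4^{k\ell}|I|^{2\ell}\mu(I),\qquad I\in\mathcal D_k.\tag{5.1}$$
By Remark 2.2 it satisfies D4 whenever $\mu$ does.

We also use the familiar one-third trick. There are two dyadic grids on the line such that every interval lies in a *grid interval* at most six times as long.

Finally, let $h_H$ equal $1$ on the right half of $H$, $-1$ on the left half, and $0$ elsewhere. Put $\delta_H=\int h_H\,d\mu/\mu(H)$. The following criterion is due to Fefferman, Kenig and Pipher (1991) and Buckley (1993).

LEMMA 5.1. *For a doubling measure, D4 implies*
$$\sum_{H\in\mathcal T(J)}\delta_H^2\,\mu(H)\lesssim\mu(J)\tag{5.2}$$
*for all $J$. Conversely, (5.2) for interior $J$ implies D4.*

PROOF. The Kullback–Leibler divergence of a coin with probabilities $(1\pm\delta)/2$ from a fair coin lies between $\delta^2/2$ and $\delta^2$. By the chain rule, the sum in (5.2) divided by $\mu(J)$ is comparable to the divergence of $\mu(\cdot\mid J)$ from the uniform law on $J$. A reverse Hölder inequality bounds this divergence. Conversely, if the divergence is at most $C$ and $F\subset J$ has $|F|\le\delta|J|$, then $\mu(F\mid J)\le(C+\log2)/\log(1/\delta)$. Take $\delta$ small and apply Remark 2.2. ∎

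PROOF OF THEOREM 3.3. That (a) implies (b) is immediate.

*(c) implies (a).* By (3.5) and Taylor's theorem, both norms are bounded by the $C^{\ell+1}$ norm. We may therefore take $g$ to be a polynomial. Write $g=\sum q_k$, where $q_0=\Pi_1g$ and $q_k=(\Pi_{2^k}-\Pi_{2^{k-1}})g$.

At each level choose a smooth nonnegative partition of unity $\{\chi_I\}$ on $[0,1]$, with $\chi_I$ supported in $I^*$, $\chi_I\gtrsim1$ on $I$, and $|D^r\chi_I|\lesssim|I|^{-r}$. For $I\in\mathcal D_k$ write
$$D^\ell(\chi_Iq_k)=c_Ia_I,\qquad c_I=\max_{0\le r\le\ell+1}|I|^{r-\ell}\sup_{I^*}|D^rq_k|,$$
with $a_I=0$ if $c_I=0$. Then $|a_I|\lesssim1$ and $|Da_I|\lesssim|I|^{-1}$. Put $V_k^2=\sum_{I\in\mathcal D_k}c_I^2\tilde\mu(I)$. Lemma 3.1 and (5.1) give
$$\sum_kV_k^2\lesssim\sum_k4^{k\ell}\|q_k\|^2\approx N_\ell(g)^2.$$

As in the $T(1)$ theorem of David and Journé (1984), we separate out the means. Set
$$\rho_I=\frac{\int a_I\,d\tilde\mu}{\int\chi_I\,d\tilde\mu},\qquad F_k=\sum_{I\in\mathcal D_k}c_I(a_I-\rho_I\chi_I).$$
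Then $|\rho_I|\lesssim1$ and $D^\ell g=\sum_kF_k+\sum_Ic_I\rho_I\chi_I$. Each summand of $F_k$ has $\tilde\mu$-integral zero. Also, a cell $I$ of level $k$ inside a cell $J$ of level $j$ has $|I|\lesssim2^{j-k}|J|$. Hence, for $j\le k$,
$$\Big|\int F_jF_k\,d\tilde\mu\Big|\lesssim\sum_{I\in\mathcal D_k}c_I\tilde\mu(I)\,|I|\sup_{I^*}|DF_j|\lesssim2^{j-k}V_jV_k.$$
It follows that $\int(\sum F_k)^2d\tilde\mu\lesssim\sum V_k^2$.

For the remaining sum we claim that, for every cell $I_0$,
$$\sum_{I\subset I_0}\rho_I^2\,\tilde\mu(I)\lesssim\tilde\mu(I_0).\tag{5.3}$$
Each level has boundedly many cells with $\operatorname{dist}(I^*,\{0,1\})<100|I^*|$. Their total contribution is bounded by a geometric series, by (2.1).

For any other cell, $\int a_I\,dx=0$. Choose a grid interval $J\supset I^*$ with $|J|\le6|I^*|$. The Haar expansion of $a_I$ on $J$ has coefficients $\frac12\Delta_Ha_I=O(|H|/|J|)$. Integrate it against $\tilde\mu$ and apply the Cauchy–Schwarz inequality. With $\delta_H$ computed for $\tilde\mu$, this gives
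$$\rho_I^2\,\tilde\mu(I)\lesssim\sum_{H\in\mathcal T(J)}\frac{|H|}{|J|}\,\delta_H^2\,\tilde\mu(H).$$
Each $J$ is chosen boundedly often, and all lie in a fixed dilate of $I_0$. Within a grid, $\sum_{J\supset H}|H|/|J|\le2$. Applying (5.2) to the maximal chosen intervals of each grid proves (5.3).

Now let $G\in L^2(\tilde\mu)$ have norm one, and let $G^*$ be its uncentered maximal function with respect to $\tilde\mu$. Then
$$\Big|\int G\sum_Ic_I\rho_I\chi_I\,d\tilde\mu\Big|^2\lesssim\Big(\sum_kV_k^2\Big)\sum_I\rho_I^2\,\tilde\mu(I)\inf_I(G^*)^2.$$
Apply (5.3) to the maximal cells in each level set of $G^*$. The last sum is then at most a constant times $\int(G^*)^2d\tilde\mu$, which is bounded by the maximal theorem. This proves (a).

*(b) implies (c).* Take $\ell=1$ in the definition of $\Omega_k$, and fix an interior interval $J$. Let $g_i$ be the continuous piecewise linear function that vanishes off $J$ and has derivative $\sum_{H\in\mathcal T_i(J)}\delta_Hh_H$. Put
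$$V_i^2=\sum_{H\in\mathcal T_i(J)}\delta_H^2\mu(H),\qquad\tau_i=2^{-i}\tau(J).$$
Then $\|g_i\|^2\le v_J\tau_i^2V_i^2$. When $2^k\tau_i>1$, only boundedly many cells at each corner of $g_i$ contribute to $\Omega_k(g_i)$. Each contributes at most a constant times $|I|^2\mu(I)$ times the squared change of slope. By (2.1) and (3.1), for all $k$,
$$4^k\Omega_k(g_i)^2\lesssim v_JV_i^2\min\{(2^k\tau_i)^2,(2^k\tau_i)^{-\eta}\}.$$
For a finite sum $g=\sum_{i<L}g_i$, Young's convolution inequality and (3.5) now give $N_1(g)^2\lesssim v_J\sum_{i<L}V_i^2$.

Inequality (b) extends to this $g$. To see this, smooth a corner within an interval $Q$ centered on it. The change is $O(|Q|)$, its slope is bounded, and its second derivative off the corner is $O(|Q|^{-1})$. The preceding estimate, with Taylor's theorem on the cells that miss the corner, shows that its squared $N_1$ norm is $O(\mu(Q))$. So is its squared $S_1$ norm, and both vanish as $Q$ shrinks.

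Consequently
$$\sum_{i<L}V_i^2=\int Dg\,d\mu\lesssim\mu(J)^{1/2}v_J^{-1/2}S_1(g)\lesssim\mu(J)^{1/2}\Big(\sum_{i<L}V_i^2\Big)^{1/2}.$$
Let $L\to\infty$ and apply Lemma 5.1. ∎

PROOF OF THEOREM 3.4. Clearly (a) implies (b) and (c). We show that each of these implies (d), that (d) implies (e), and that (e) implies (a).

*Step 1: (b) implies (d).* We first show that $w_p\approx p^{2\ell}$. The Chebyshev polynomials $q_p(x)=\cos p\omega$ have $\|q_p\|\le1$. On a compact subinterval of $(0,1)$ with positive $\nu$-measure, $(D^\ell q_{p-1})^2+(D^\ell q_{p-2})^2\gtrsim p^{2\ell}$ for large $p$. Hence $w_p\gtrsim p^{2\ell}$.

Next divide $[1/4,3/4]$ into $Lp$ equal intervals. One of them, $I$, has $\nu(I)\lesssim\mu(I)$. Let $g$ be a fixed smooth bump rescaled to $I$, so that $\|g\|^2\approx\mu(I)$. By Lemma 3.1 and (2.1), $\int_Iq^2d\mu\lesssim L^{-\eta}\|q\|^2$ when $\deg q<p$. For a large fixed $L$ this gives $\|\Pi_pg\|\le\|g\|/2$. Then (b) yields $w_p\mu(I)\lesssim\mu(I)+p^{2\ell}\nu(I)$, so $w_p\lesssim p^{2\ell}$.

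Now let $I$ be any interior interval. Choose a smooth $g$ supported in $3I$, with $D^\ell g=1$ on $I$, $|g|\lesssim|I|^\ell$ and $|D^{\ell+1}g|\lesssim|I|^{-1}$. By Taylor's theorem,
$$\Omega_k(g)^2\lesssim|I|^{2\ell}\mu(I)\min\{1,(2^k\tau(I))^{-2\ell-2}\}.$$
Thus $\nu(I)\lesssim N_\ell(g)^2\lesssim v_I^\ell\mu(I)$, and so $\nu\lesssim\tilde\mu$. Statement (b) now gives $N_\ell\lesssim S_\ell$, and (d) follows because $E_p(g)\le p^{-\ell}N_\ell(g)$.

*Step 2: (c) implies (d).* Let $\deg q<4p$ and $K2^k\le p<K2^{k+1}$. Use (3.3) and Taylor's theorem, followed by (5.1) and Lemma 3.1 for the measure $\tilde\mu$. This gives
$$E_p(q)^2\lesssim\sum_{I\in\mathcal D_k}\mu(I)|I|^{2\ell}\sup_I(D^\ell q)^2\lesssim p^{-2\ell}S_\ell(q)^2.$$
The resulting bound is trivial for $p<K$.

Suppose that (c) holds merely along a sequence $p(i)$ with $2\le p(i+1)/p(i)\le4$. Taking $q=\Pi_{p(i+1)}g$, we obtain
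$$\|\Pi_{p(i+1)}g-\Pi_{p(i)}g\|\lesssim p(i)^{-\ell}S_\ell(g).$$
Summing over $i$ proves (d).

*Step 3: (d) implies D2.* By (d) and (3.4), every interior $I$ satisfies
$$\alpha(g,3I)\lesssim\tau(I)^{2\ell}S_\ell(g)^2.\tag{5.4}$$
We pair this with a lower bound. Suppose that $g$ equals polynomials $P_-$ and $P_+$ of degree at most $\ell$ on two subintervals of $J$, each of length at least $|J|/8$. Applying (2.2) on these subintervals to $P-P_\pm$, where $P$ is the best approximation on $J$, gives
$$\alpha(g,J)\gtrsim\mu(J)\sup_J(P_+-P_-)^2.\tag{5.5}$$

Let $\beta$ be the density of the absolutely continuous part of $\mu$. Call an interior interval *bad* if it violates (2.3), with $M$ to be chosen. A bad interval supports a smooth function $f_I$ with
$$\int f_I\,dx=1,\qquad\int f_I^2\,d\mu<\frac{\mu(I)}{M|I|^2}.$$
To construct it, take a multiple of $(\beta+\delta)^{-1}$ on $I$, set to zero on a Lebesgue null set carrying the singular part of $\mu$. For small $\delta$ this has both properties. Then approximate it in $L^2(\mu+dx)$ by smooth functions supported in $I$, and renormalize.

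Use (d) to fix $p_0$ such that $E_{p_0}(g)\le S_\ell(g)/2$ for all smooth $g$. Suppose that $I_0,\ldots,I_{p_0}$ are bad and that the intervals $3I_i$ are disjoint. Let $g_i$ be an $\ell$-fold primitive of $f_{I_i}$. There are $p_0+1$ of these functions, so some nontrivial combination $g=\sum u_ig_i$ has $\Pi_{p_0}g=0$. Then $\|g\|\le S_\ell(g)/2$, and hence
$$S_\ell(g)^2\le\frac43\int(D^\ell g)^2d\tilde\mu\lesssim\frac1M\sum_i\xi_i,\qquad\xi_i=u_i^2\,v_{I_i}^\ell\,\frac{\mu(I_i)}{|I_i|^2}.$$

On the outer thirds of $3I_i$, the function $g$ equals polynomials of degree less than $\ell$ whose derivatives of order $\ell-1$ differ by $u_i$. By (5.5), $\alpha(g,3I_i)\gtrsim u_i^2|I_i|^{2\ell-2}\mu(I_i)$. By (5.4), therefore, $\xi_i\lesssim S_\ell(g)^2$. Combining the two bounds,
$$0<\max_i\xi_i\lesssim\frac{p_0+1}{M}\max_i\xi_i.$$
This is impossible for large $M$. Fix such an $M$.

The triples of the bad intervals thus include no $p_0+1$ disjoint members. Any such family of closed intervals is met by a set of $p_0$ points. For a finite family, repeatedly select the smallest right endpoint and discard the intervals that contain it. The general case follows from the compactness of $[0,1]^{p_0}$. Let $Z$ consist of those selected points that lie in $(0,1)$.

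If $5I\subset(0,1)\setminus Z$, then $I$ is not bad and (2.3) holds. The Cauchy–Schwarz inequality then gives $\mu(I)\le M\int_I\beta\,dx$. Since $\mu$ has no atoms, it is absolutely continuous. This proves D2.

*Step 4: (d) implies D3($\ell$).* Fix $z$ and $r$, and put $s=x-z$ and $Q_j=[z-2^{-j},z+2^{-j}]$. Let $j_0$ be large, and let $(u_j)_{j\ge j_0}$ be finitely supported with $u_{j_0}=0$. Take a smooth $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$, and set
$$g(x)=s^{\ell-r}\sum_{j\ge j_0}(u_j-u_{j+1})\chi(2^js).$$
This function is smooth and vanishes for $s\le0$ and for $s\ge2^{-j_0}$. It equals $u_js^{\ell-r}$ when $3/4\le2^js\le1$. When $1/2\le2^js\le1$ it satisfies $|D^\ell g|\lesssim2^{jr}|u_j-u_{j+1}|$. Hence, using (5.5) for the second bound,
$$S_\ell(g)^2\lesssim\sum_jb_j(u_j-u_{j+1})^2+\sum_j4^{-j\ell}b_ju_j^2,\qquad\alpha(g,Q_j)\gtrsim4^{-j\ell}b_ju_j^2.\tag{5.6}$$
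The constants do not depend on $j_0$. By (5.4), $b_ju_j^2\lesssim S_\ell(g)^2$. If $j_0$ is large enough, the second sum in (5.6) can be absorbed, leaving
$$\max_jb_ju_j^2\lesssim\sum_jb_j(u_j-u_{j+1})^2.$$

Let $u$ rise from $0$ at $j_0$ to $1$ at $j$ and return to $0$ at $j_1$, with increments proportional to $1/b_i$ on each stretch. Letting $j_1\to\infty$ gives
$$b_j\le C(\Lambda_j^{-1}+R_j^{-1}),\qquad\Lambda_j=\sum_{j_0\le i<j}b_i^{-1},\qquad R_j=\sum_{i\ge j}b_i^{-1}.$$

If $\sum b_i^{-1}=\infty$, then $\Lambda_j\le C/b_j$. Thus $\Lambda_{j+1}\ge(1+1/C)\Lambda_j$ and $\Lambda_{j+1}\approx1/b_j$, so $b_j$ decays geometrically.

Otherwise $R_j\le\Lambda_j$ for large $j$, and then $R_j\le2C/b_j$. Thus $R_{j+1}\le(1-1/(2C))R_j$ and $R_j\approx1/b_j$, so $b_j$ grows geometrically.

*Step 5: (e) implies (a).* Remark 2.2 and Theorem 3.3 give $S_\ell\lesssim N_\ell$. It remains to bound the sum in (3.5), from which finitely many levels may be dropped.

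Put $f=D^\ell g$ and $Y=Z\cup\{0,1\}$. Call a cell *remote* if $\operatorname{dist}(I^*,Y)\ge100|I^*|$. A large level $k$ has boundedly many other cells. For each of them, $I^*$ lies within $O(2^{-k})$ of a point of $Z$ or within $O(4^{-k})$ of an endpoint. We treat the three kinds of cell in turn.

*Remote cells.* We need a weighted form of an estimate of Dorronsoro (1985): if $\beta$ is an $A_2$ weight on $J_0$, then
$$\sum_{J\in\mathcal T(J_0)}|J|^{-2\ell}\alpha(g,J)\lesssim\int_{J_0}f^2d\mu.\tag{5.7}$$
Successive dyadic linear interpolation shows that $D^{\ell-1}g$ differs from its chord on $J$ by at most
$$|J|\sum_{i\ge0}2^{-i}\max_{H\in\mathcal T_i(J)}|\Delta_Hf|.$$
Integrate $\ell-1$ times, and apply the Cauchy–Schwarz inequality and (2.4). This gives
$$|J|^{-2\ell}\alpha(g,J)\lesssim\sum_i2^{-i(2-\epsilon)}\mu(J)\max_{H\in\mathcal T_i(J)}(\Delta_Hf)^2\lesssim\sum_i2^{-i\epsilon}\sum_{H\in\mathcal T_i(J)}\mu(H)(\Delta_Hf)^2.$$
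Summing over $J$ and using (2.5) proves (5.7).

Cover $(0,1)\setminus Z$ by the maximal dyadic intervals $W$ with $\operatorname{dist}(W,Y)\ge4|W|$. They satisfy $\operatorname{dist}(W,Y)\le9|W|$. Their triples have bounded overlap, and $\beta$ is an $A_2$ weight on the triples with a common constant.

Suppose that $I$ is remote, has level $k$, and meets $W$. Then $I^*$ lies in a grid interval $J\subset3W$ with $|J|\le6|I^*|$, and $4^k\approx v_W/|J|^2$. Each $J$ arises boundedly often. Applying (5.7) to the maximal grid intervals in each $3W$, we find that the remote cells contribute at most a constant times
$$\sum_Wv_W^\ell\int_{3W}f^2d\mu\lesssim S_\ell(g)^2.$$

*Cells near $z\in Z$.* Write the Taylor polynomial of $g$ of degree $\ell-1$ at $z+s$ as $\sum_{r=1}^\ell U_r(s)(x-z)^{\ell-r}$. Evaluating it at $x=z+s$, and differentiating it in $s$, gives
$$g(z+s)=\sum_rU_r(s)s^{\ell-r},\qquad|U_r'(s)|\le|s|^{r-1}|f(z+s)|.$$
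For $j\ge j_0$, with $j_0$ large, let $A_j=Q_j\setminus Q_{j+1}$ and $\epsilon_j^2=\int_{A_j}f^2d\mu$. Then $\sum\epsilon_j^2\lesssim S_\ell(g)^2$. By (2.3), $\int_{A_j}|f|\,dx\lesssim2^{-j}\epsilon_j\mu(Q_j)^{-1/2}$. Thus the variation of $U_r$ on either half of $A_j$ is $O(\epsilon_jb_j^{-1/2})$.

We also have $|U_r(\pm2^{-j_0})|\lesssim S_\ell(g)$. Indeed, each of these two Taylor polynomials is within $O(\epsilon_{j_0})$ of $g$ on the adjacent half of $A_{j_0}$, so (2.2) bounds its coefficients.

Take $c_r=U_r(0)$ if $b_j$ grows, and $c_r=0$ if it decays. Put $\xi_{rj}=b_j^{1/2}\sup_{z+s\in A_j}|U_r(s)-c_r|$. For the two choices of $c_r$ we have, respectively,
$$\xi_{rj}\lesssim\sum_{i\ge j}(b_j/b_i)^{1/2}\epsilon_i,\qquad\xi_{rj}\lesssim b_j^{1/2}S_\ell(g)+\sum_{i=j_0}^j(b_j/b_i)^{1/2}\epsilon_i.\tag{5.8}$$
In either case D3($\ell$) and Young's inequality give $\sum_j\xi_{rj}^2\lesssim S_\ell(g)^2$. Comparing $g$ with the polynomial $\sum_rc_r(x-z)^{\ell-r}$ yields
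$$4^{j\ell}\alpha(g,Q_j)\lesssim\sum_r\sum_{i\ge j}4^{(j-i)\ell}\xi_{ri}^2.$$
The sum over $j$ is $O(S_\ell(g)^2)$, as required.

*Cells near an endpoint.* By symmetry it suffices to consider the endpoint $0$. For large $j$ let $A_j=[2^{-j-1},2^{-j}]$ and $\epsilon_j^2=\int_{A_j}f^2d\tilde\mu$. By (2.3),
$$\int_{A_j}x^{\ell-1}|f|\,dx\lesssim2^{-j\ell/2}\epsilon_j\,\mu(A_j)^{-1/2}.$$
Let $P$ be the Taylor polynomial of degree $\ell-1$ at $2^{-i}$. For $j\ge i$, the integral form of the remainder and (2.1) give
$$\mu(A_j)^{1/2}\sup_{A_j}|g-P|\lesssim\sum_{u=i}^j2^{-\eta(j-u)/2}\,2^{-u\ell/2}\epsilon_u.$$
By Young's inequality, $\alpha(g,[0,2^{-i}])\lesssim\sum_{u\ge i}2^{-u\ell}\epsilon_u^2$. Hence
$$\sum_i2^{i\ell}\alpha(g,[0,2^{-i}])\lesssim S_\ell(g)^2.$$
Level $k$ corresponds to $i=2k-O(1)$, so this bounds the remaining cells. ∎

REMARK 5.1. No analogue of D3($\ell$) is needed at $0$ or $1$. This is why the beta family has no exceptional parameter values, although an interior zero of the same order may be exceptional.

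PROOF OF THEOREM 3.6. For (i), note that D3($m$) implies D3($\ell$) when $\ell\le m$. With $p=p_n$, Theorem 3.4 gives
$$S_\ell(\hat g_n-g^0)^2\lesssim p^{2\ell}\|\hat g_n-\Pi_pg^0\|^2+p^{2(\ell-m)}N_m(g^0)^2.$$
It also gives $N_m(g^0)\lesssim1$ and $E_p(g^0)\lesssim p^{-m}$. Now apply Lemma 3.5.

For (ii), let $\Gamma(p)=\sup_{g\in\mathcal G_m}E_p(g)\le1$. By Theorem 3.4, $q^m\Gamma(q)\to\infty$ along some sequence of integers $q$. Put $n=\lceil q/\Gamma(q)^2\rceil$. Since $\Gamma$ is nonincreasing, every $p$ satisfies
$$\Gamma(p)^2+\frac pn\ge\frac qn\ge n^{-2m/(2m+1)}\big[q^{2m}\Gamma(q)^2/2\big]^{1/(2m+1)}.$$
The last factor diverges, and the lower bound of Lemma 3.5 completes the proof. ∎

PROOF OF THEOREM 3.7. Assumption P2 implies P1. By (3.2) and Lemma 3.5,
$$S_\ell(\hat g_n-\Pi_{p_n}g^0)^2=O_p\big(p_n^{2\ell}B(p_n)/n\big)=o_p(1).$$
Consistency is therefore equivalent to $\Pi_{p_n}g^0\to g^0$ in $\mathcal W_\ell$.

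Each $\Pi_p$ is a bounded operator on $\mathcal W_\ell$, and convergence holds on the dense set of polynomials. By the Banach–Steinhaus theorem, it holds everywhere if and only if the operators $\Pi_{p_n}$ are uniformly bounded.

Under D2 and D3($\ell$) they are uniformly bounded, by Theorem 3.4(c). Conversely, P2 provides a subsequence of $p_n$ with successive ratios in $[2,4]$. Step 2 above shows that uniform boundedness along this subsequence implies Theorem 3.4(d), and hence D2 and D3($\ell$). ∎

## APPENDIX

For cells $I,J$ of one level, let $d=d(I,J)$ be one plus the absolute difference of their positions. By (3.1), $|I|\lesssim d|J|$. The smallest interval containing both therefore has length $O(d^2|J|)$, and $\mu(I)\lesssim d^{2\kappa}\mu(J)$.

PROOF OF LEMMA 3.1. For weights, inequalities of this kind are due to Mastroianni and Totik (2000). We use Peetre's maximal function. Let $p=L2^k$ and $T(\omega)=q(\sin^2(\omega/2))$. Fix $a>\kappa+1$ and put
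$$T^*(\omega)=\sup_{u\in\mathbb R}|T(u)|(1+p|\omega-u|)^{-a}.$$
The trigonometric polynomial $T$ is reproduced by convolution with $p\phi(p\,\cdot)$, where $\phi$ is a Schwartz function whose Fourier transform equals one on $[-1,1]$. Differentiating gives $(T')^*\le CpT^*$. Iteration and Taylor's series then give
$$|T(\omega+\zeta)|\le e^{Cp|\zeta|}T^*(\omega)$$
for complex $\zeta$.

Let $x=\sin^2(\omega/2)\in I$. Any complex $x'$ equals $\sin^2((\omega+\zeta)/2)$ for some $\zeta$ with $0\le\operatorname{Re}(\omega+\zeta)\le\pi$, and then
$$|x'-x|=|\sin(\zeta/2)\sin(\omega+\zeta/2)|\gtrsim|\zeta|(|\zeta|+\sin\omega).$$
By (3.1), $|x'-x|\le|I|$ forces $|\zeta|\lesssim1/p$. Cauchy's estimate therefore gives
$$|I|^r|D^rq(x)|\lesssim T^*(\omega)\lesssim\max_Jd(I,J)^{-a}\sup_J|q|.$$
If $\Sigma_r$ denotes the sum in the lemma, it follows that $\Sigma_r\lesssim\Sigma_0$.

Finally, divide each cell into $R$ equal parts, and average over a part on which $|q|$ attains its maximum. This gives
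$$\Sigma_0\le C_R\|q\|^2+2R^{-2}\Sigma_1.$$
For large $R$ the last term is at most $\Sigma_0/2$. ∎

PROOF OF LEMMA 3.2. Take a large integer $a$, and normalize the kernel $[\sin(2^{k-1}\omega)/\sin(\omega/2)]^{2a}$ to have integral one. Convolve it with the even periodic indicator of the arc belonging to $I\in\mathcal D_k$. This produces nonnegative polynomials $\psi_I(x)$ of degree at most $a2^k$. They sum to one, and $\psi_I\lesssim d(I,J)^{-2a}$ on $J$.

Let $P_I$ attain $\alpha_I=\alpha(g,I^*)$. For adjacent cells $H,H'$, (2.2) gives
$$\mu(H)\sup_H(P_H-P_{H'})^2\lesssim\alpha_H+\alpha_{H'}.$$
Extrapolating to $J$ and summing along the cells from $I$ to $J$, we obtain
$$\mu(J)\sup_J(P_I-P_J)^2\lesssim d(I,J)^{a_0}\sum_{H\text{ from }I\text{ to }J}\alpha_H,\qquad a_0=4\ell+2\kappa+1.$$
Put $q=\sum_I\psi_IP_I$. By Jensen's inequality,
$$\int_J(g-q)^2d\mu\lesssim\sum_Hd(H,J)^{a_0+1-2a}\alpha_H.$$
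When $2a>a_0+2$, summing over $J$ proves (3.3).

Next let $\deg q\le2^j$ with $j\le k$. A cell $I\in\mathcal D_k$ inside $J\in\mathcal D_j$ has $|I|\lesssim2^{j-k}|J|$. Taylor's theorem and Lemma 3.1 with $r=\ell+1$ therefore give
$$\Omega_k(q)\lesssim2^{(j-k)(\ell+1)}\|q\|.$$
Apply this to the middle terms of
$$g=\Pi_1g+\sum_{j=1}^k(\Pi_{2^j}-\Pi_{2^{j-1}})g+(g-\Pi_{2^k}g).$$
The first term is constant, and the last contributes at most $\sqrt3\,E_{2^k}(g)$. This proves (3.4).

Interchanging the order of summation shows that
$$N_\ell(g)^2\approx\|g\|^2+\sum_k4^{k\ell}E_{2^k}(g)^2.$$
Together with (3.3), (3.4) and Young's inequality, this proves (3.5). ∎

## REFERENCES

Buckley, S. M. (1993) "Summation Conditions on Weights," *Michigan Mathematical Journal* 40, 153–170.

Cohen, A., M. A. Davenport, and D. Leviatan (2013) "On the Stability and Accuracy of Least Squares Approximations," *Foundations of Computational Mathematics* 13, 819–834.

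Coifman, R. R., and C. Fefferman (1974) "Weighted Norm Inequalities for Maximal Functions and Singular Integrals," *Studia Mathematica* 51, 241–250.

Cox, D. D. (1988) "Approximation of Least Squares Regression on Nested Subspaces," *The Annals of Statistics* 16, 713–732.

David, G., and J.-L. Journé (1984) "A Boundedness Criterion for Generalized Calderón–Zygmund Operators," *Annals of Mathematics* 120, 371–397.

De Bonis, M. C., G. Mastroianni, and M. G. Russo (2003) "Polynomial Approximation with Special Doubling Weights," *Acta Scientiarum Mathematicarum (Szeged)* 69, 159–184.

Ditzian, Z. (2007) "Polynomial Approximation and $\omega^r_\varphi(f,t)$ Twenty Years Later," arXiv:0709.2729.

Dorronsoro, J. R. (1985) "A Characterization of Potential Spaces," *Proceedings of the American Mathematical Society* 95, 21–31.

Fefferman, R. A., C. E. Kenig, and J. Pipher (1991) "The Theory of Weights and the Dirichlet Problem for Elliptic Equations," *Annals of Mathematics* 134, 65–124.

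Hahn, W. (1935) "Über die Jacobischen Polynome und zwei verwandte Polynomklassen," *Mathematische Zeitschrift* 39, 634–638.

Hukovic, S., S. Treil, and A. Volberg (2000) "The Bellman Functions and Sharp Weighted Inequalities for Square Functions," *Operator Theory: Advances and Applications* 113, 97–113.

Kopotun, K. A. (2015) "Polynomial Approximation with Doubling Weights Having Finitely Many Zeros and Singularities," *Journal of Approximation Theory* 198, 24–62; arXiv:1408.7110.

Mastroianni, G., and V. Totik (1998) "Jackson Type Inequalities for Doubling and $A_p$ Weights," *Rendiconti del Circolo Matematico di Palermo*, Ser. 2, Suppl. 52, 83–99.

Mastroianni, G., and V. Totik (2000) "Weighted Polynomial Inequalities with Doubling and $A_\infty$ Weights," *Constructive Approximation* 16, 37–71.

Mastroianni, G., and V. Totik (2001) "Best Approximation and Moduli of Smoothness for Doubling Weights," *Journal of Approximation Theory* 110, 180–199.

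Tropp, J. A. (2012) "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics* 12, 389–434.

Wolfinger, R. D., and A. R. Gallant (1989) "Varying Degree Polynomial Regression I. Rates of Convergence," manuscript, SAS Institute and North Carolina State University.
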